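# A Bad GAN Needs Almost Half of the Feature Space

Claude

*Autonomous unpublished manuscript*

## Abstract

In GAN-based semi-supervised learning, a complement generator fills the part of a convex feature region that the $K$ classes leave empty. Two questions about it have been left open: 1) how large this part must be for the discriminator to reject it, and 2) how much is saved when the classes are separated only approximately. We answer both with sharp, dimension-free inequalities. If the generator occupies a fraction $v_0$ of the region and the classes occupy fractions $v_1,\dots,v_K$, then $\sum_k v_k/(v_0+2v_k)\le 1$, and in dimension at least $K$ there is no other constraint. With many small classes, the generator therefore covers almost half of the region or more. The inequality holds for all log-concave measures, and extends the Erdős–Debrunner inequality from triangles to every dimension and every number of pieces. For arbitrary linear logits on log-concave features, we show that exactly one logit is positive with probability at most $\frac23(1+\delta)$, where $\delta$ is the largest contribution of a single logit. This bound is attained for every $K\ge3$.

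## 1 Introduction

Feature matching GANs [15] perform semi-supervised learning with a discriminator that has $K$ real classes and one fake class. Dai, Yang, Yang, Cohen and Salakhutdinov [6] explained their success through the *complement generator*. The high-density regions $F_1,\dots,F_K$ of the classes lie in a bounded convex set $\mathcal B$ in feature space, and the generator is supported on the remainder $F_G=\mathcal B\setminus\bigcup_kF_k$. A discriminator that rejects $F_G$, accepts the data and fits the labels then classifies every $F_k$ correctly.

One might picture $F_G$ as a thin layer between the classes. For two classes this is possible, since a thin slab will do. However, Dai et al. also noticed that a linear last layer rejects a convex set, and they introduced $\mathcal B$ to make their assumptions realizable. This raises two questions. First, for which sizes of $F_G,F_1,\dots,F_K$ are the assumptions realizable? In particular, can a high feature dimension make $F_G$ negligible? Second, does any obstruction survive when the discriminator is imperfect?

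We first determine all realizable volume fractions. For $K\ge3$ and feature dimension at least $K$, positive fractions $v_0,v_1,\dots,v_K$ occur if and only if

$$\sum_{k=1}^K\frac{v_k}{v_0+2v_k}\le1. \tag{1}$$

Necessity holds in every dimension and for every log-concave measure. With ten classes of equal volume, at least $4/9$ of $\mathcal B$ is fake. Geometrically, removing a closed convex set of relative volume $v_0<1/2$ from a convex body always leaves a connected component of relative volume at least $1/2-v_0$.

We then drop all correctness assumptions, so that several real logits may exceed the fake logit at once. We prove a version of (1) that accounts for these overlaps. For many small classes, the mass claimed by exactly one class can rise from $1/2$ to $2/3$, and no further. The result applies to every one-versus-all linear classifier on log-concave inputs.

## 2 Related Work

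The convexity of the fake region is Lemma 2 of [6], where it is used qualitatively. Balcan, Dick and Mansour [1] study label-efficient learning when the classes are disjoint caps of a Euclidean ball. They exploit the gaps between the classes, whereas we ask how large the gaps must be in an arbitrary convex body.

The closest geometric result is planar. A triangle inscribed in another, with one vertex on each side, divides it into a middle piece of area $v_0$ and three corners. The Erdős–Debrunner inequality states that $v_0\ge\min(v_1,v_2,v_3)$. It has the classical refinement (see Rigby [14])

$$v_0^3+(v_1+v_2+v_3)\,v_0^2\ \ge\ 4v_1v_2v_3, \tag{2}$$

and its power-mean versions are studied in [4, 7, 8]. Clearing denominators shows that (2) is exactly (1) with $K=3$. We know of no earlier version for general convex sets, measures and $K$.

In higher dimensions, caps are usually studied through the economic cap covering of Bárány and Larman [2], recently extended to log-concave measures by Pafis [12]. In this theory, the caps of relative volume at most $t$ cover a fraction at most $C_d\,t^{2/(d+1)}$ of a body in $\mathbb R^d$. This loses its force when $d$ is much larger than $\log(1/t)$, which is the regime of learned features. Chen et al. [5] use a random polytope for which the points violating exactly one constraint have large Gaussian measure. Our second result gives the sharp upper limit for that quantity over all log-concave measures and all systems of halfspaces.

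Our main tool is the cross-ratio isoperimetric inequality of Lovász [10] and Lovász and Vempala [11], which was developed to analyze hit-and-run. Applying it to two classes inside $\mathcal B$ gives nothing, because classes may touch. We apply it in a different convex set for each class and show that the resulting neighborhoods are disjoint. Packing disjoint regions near caps is also the idea behind [2].

## 3 Theoretical Analysis

Let $f\in\mathbb R^d$ denote a feature vector. The discriminator has real logits $w_1^\top f,\dots,w_K^\top f$, and its fake logit is zero. All our inequalities also allow bias terms.

A distribution is *log-concave* if it has a log-concave density on some affine subspace. Examples are Gaussians and uniform distributions on convex bodies. Affine images and independent sums preserve log-concavity [13]. We use freely that the boundary of a convex set is Lebesgue null.

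### 3.1 Cross-Ratio Isoperimetry

Let $L\subseteq\mathbb R^d$ be open and convex. For distinct $x,y\in L$, let $x',y'$ be the endpoints of the chord through them, in the order $x',x,y,y'$. Define

$$R_L(x,y)=\frac{\|y-x'\|}{\|x-x'\|}\cdot\frac{\|x-y'\|}{\|y-y'\|},\qquad R_L(x,x)=1,$$

where a factor is $1$ if its endpoint is at infinity. The function $R_L$ is symmetric. For bounded $L$ it is continuous, and $\log R_L$ is the Hilbert metric.

We use the following result [11, Theorem 2.5]. Let $L$ be bounded, let $\pi$ be a log-concave distribution with support $\overline L$, and let $S_1,S_2,S_3$ be a measurable partition of $L$ with $S_1,S_2$ nonempty. Then

$$\pi(S_3)\ \ge\ \inf_{x\in S_1,\,y\in S_2}\big(R_L(x,y)-1\big)\ \pi(S_1)\,\pi(S_2). \tag{3}$$

Here $R_L(x,y)-1=\frac{\|x-y\|\,\|x'-y'\|}{\|x-x'\|\,\|y-y'\|}$ is the cross-ratio distance of [11].

**Lemma 1.** *Let $L$ be open and convex.*

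*(a) If $g,h$ are affine and positive on $L$, then $R_L(x,y)\ge\dfrac{g(x)h(y)}{g(y)h(x)}$ for all $x,y\in L$.*

*(b) Let $\mu$ have a log-concave density that is positive on $L$. If $S_1,S_2\subseteq L$ are disjoint and measurable, and $R_L\ge\kappa$ on $S_1\times S_2$, then*
$$\mu(L\setminus S_1)\,\mu(L\setminus S_2)\ \ge\ \kappa\,\mu(S_1)\,\mu(S_2).$$

Part (a) is a standard property of the Hilbert metric [3], and part (b) restates (3). Appendix 6.1 gives the details.

### 3.2 Perfect Discriminator

Let the convex set $\mathcal B$ be partitioned into measurable sets $F_G,F_1,\dots,F_K$.

**Assumption 1. Complement conditions.** *(i) Every segment joining points of two different classes $F_j,F_k$ meets $F_G$. (ii) There is a convex function $E$ with $E\le0$ on $F_G$ and $E>0$ on $\bigcup_kF_k$.*

Condition (i) is the margin property used in the proof of Proposition 2 of [6]. It is automatic when the $F_k$ are relatively open, because segments are connected.

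With $E(f)=\max_kw_k^\top f$, condition (ii) is the population form of the true-fake conditions in [6]. We may also take $E(f)=\log\sum_k\exp(w_k^\top f)$, which is the actual log-odds of real against fake. Thus the "strong true-fake belief" required in [6] is not needed here. Adding a constant to $E$ covers rejection by any threshold on the energy score [9].

**Proposition 1.** *Suppose Assumption 1 holds. Let $\mu$ be a log-concave distribution with $\mu(\mathcal B)=1$, and put $v_0=\mu(F_G)$ and $v_k=\mu(F_k)$. Then (1) holds, where terms with $v_k=0$ are read as zero.*

*Proof.* We use condition (ii) only to know that $F_G$ is convex. This property and condition (i) survive intersecting all the sets with a convex set.

The claim is trivial for a point mass. Otherwise, we work in the affine hull of the support of $\mu$, and intersect with the interior of the support and with a large open ball. Inequality (1) is unchanged by rescaling $\mu$, and it passes to the limit as the ball grows. We may therefore assume that $\mathcal B$ is open and bounded and that $\mu$ has positive density on it.

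If $v_0=0$, then $F_G$ lies in a hyperplane. By (i), the part of $\mathcal B$ on each open side lies in a single class. The sum in (1) then has at most two nonzero terms, each equal to $1/2$. From now on let $v_0>0$, and put $C=\operatorname{int}F_G$.

*Step 1: a convex set for each class.* The set $F_G\cup F_k$ is convex. Indeed, suppose $x,y$ belong to it and $z\in[x,y]$ belongs to $F_j$ with $j\ne k$. Both $[x,z]$ and $[z,y]$ meet $F_G$, so $z\in F_G$ by convexity, a contradiction. Define

$$L_k=\operatorname{int}(F_G\cup F_k),\qquad M_k=\{u\in C:\ R_{L_k}(x,u)<2\text{ for some }x\in F_k\cap L_k\}.$$

The set $M_k$ is open. Write $m_k=\mu(M_k)$.

*Step 2: each $M_k$ is large.* Apply Lemma 1(b) in $L_k$ with $S_1=F_k\cap L_k$, $S_2=C\setminus M_k$ and $\kappa=2$. This gives $v_0(v_k+m_k)\ge2v_k(v_0-m_k)$, that is,

$$\frac{m_k}{v_0}\ \ge\ \frac{v_k}{v_0+2v_k}. \tag{4}$$

*Step 3: the $M_k$ are disjoint.* Suppose $u\in M_i\cap M_j$ with $i\ne j$, witnessed by $x_i\in F_i\cap L_i$ and $x_j\in F_j\cap L_j$.

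Since $x_i\notin C$, there is an affine function $\ell_i$ with $\ell_i(x_i)=0$ and $\ell_i<0$ on $C$. Then $\ell_i\le0$ on $F_G$. The cap $H_i=\mathcal B\cap\{\ell_i>0\}$ is nonempty because $\mathcal B$ is open. For $z\in H_i$ the segment $[x_i,z]$ misses $F_G$, so $H_i\subseteq F_i$ by (i). Define $\ell_j$ and $H_j\subseteq F_j$ in the same way.

The two caps are disjoint, so the convex set $(\ell_i,\ell_j)(\mathcal B)\subseteq\mathbb R^2$ misses the open positive quadrant. Separation gives $\alpha,\beta\ge0$, not both zero, with $\alpha\ell_i+\beta\ell_j\le0$ on $\mathcal B$. Both coefficients are positive because both caps are nonempty. After rescaling, $\ell_i+\ell_j\le0$ on $\mathcal B$. Exchanging $i$ and $j$ if necessary, assume $\ell_i(u)\le\ell_j(u)$.

Put $g=-\ell_j$ and $h=-\ell_i-\ell_j$. Both are nonnegative on $L_i$, since $L_i\subseteq\mathcal B\setminus H_j$. Both are positive at $u$, and hence on all of the open set $L_i$. Moreover, $h(x_i)=g(x_i)$ and $h(u)\ge2g(u)$. Lemma 1(a) gives $R_{L_i}(x_i,u)\ge2$, contradicting the choice of $x_i$.

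It follows that $\sum_km_k\le v_0$. Summing (4) proves (1). ∎

**Corollary 1.** *In the setting of Proposition 1,*
$$v_0\ge(K-2)\min_{k\ge1}v_k\qquad\text{and}\qquad v_0\ge\frac12-\max_{k\ge1}v_k.$$
*If $K\ge2$ and $v_1=\dots=v_K$, then $v_0\ge\frac{K-2}{2K-2}$.*

*Proof.* Each term of (1) is nondecreasing in $v_k$, which gives the first bound. Bounding every denominator by $v_0+2\max_{k\ge1}v_k$ gives the second. The third follows from the first with $v_k=(1-v_0)/K$. ∎

The statement about components in Section 1 is a special case. Take $E$ to be the distance to the removed set, and take the components as classes. If there are infinitely many, merge all but finitely many of them to bound each partial sum in (1).

Next we show that (1) is the only constraint.

**Proposition 2.** *Let $d\ge K\ge3$, and let positive numbers $v_0,\dots,v_K$ with sum one satisfy (1). There are a polytope $\mathcal B\subset\mathbb R^d$ and weights $w_k$ such that the sets $F_k=\mathcal B\cap\{w_k^\top f>0\}$ are disjoint, Assumption 1 holds with $E=\max_kw_k^\top f$, and $F_G,F_1,\dots,F_K$ have volume fractions $v_0,v_1,\dots,v_K$. With bias terms, $d\ge K-1$ suffices.*

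The construction is in Appendix 6.2. Propositions 1 and 2 answer our first question. Beyond two classes, a complement generator cannot be small compared with all the classes, and feature dimensions beyond $K$ do not help.

### 3.3 Imperfect Discriminator

We now make no assumption on the weights. Let $f$ have a log-concave distribution, so that the vector $X\in\mathbb R^K$ of real logits is also log-concave. Say that class $k$ *claims* $f$ if $X_k>0$, and let $N$ be the number of classes that claim $f$. Define

$$v_0=\Pr(N=0),\qquad v_k=\Pr(N=1,\ X_k>0),\qquad v_{jk}=\Pr(N=2,\ X_j>0,\ X_k>0).$$

The *overlap* of class $k$ is $o_k=\sum_{j\ne k}v_{jk}$.

**Proposition 3.** *For every log-concave $X\in\mathbb R^K$ with $K\ge2$, and every $s\in(0,1]$,*

$$\sum_{k=1}^K\theta_k\le1,\qquad\text{where}\quad\theta_k=\frac{\max(v_k-o_k/s,\ 0)}{(1+s)v_0+2v_k} \tag{5}$$

*and $\theta_k=0$ when $v_k=0$.*

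When all overlaps vanish, letting $s\to0$ recovers (1). In general there is no line that separates a pair of classes as in Step 3 above. The proof, in Appendix 6.3, uses isoperimetry a second time to create an approximate separation, at the cost of deleting mass proportional to the overlap.

**Corollary 2.** *Let $X$ be log-concave and $\delta=\max_{k\ge1}v_k$.*

*(a) We have $\Pr(N=1)\le\frac23(1+\delta)$ and $\min_{k\ge1}v_k\le\frac{2}{3K-2}$.*

*(b) For every $\lambda\ge1$, we have $\Pr(N=0)+\lambda\Pr(N\ge2)\ge(1-2\delta)\frac{\lambda}{2\lambda+1}$.*

*(c) Let $Y$ be any label, jointly distributed with $X$, with $\Pr(Y=k)\le\rho$ for all $k$. Then $\Pr(N=1,\ X_Y>0)\le\frac23(1+\rho)$.*

*Proof.* By definition, $0\le\theta_k\le1/2$ and $(1-2\theta_k)v_k\le o_k/s+(1+s)\theta_kv_0$. The inequality remains true if $v_k$ on the left is replaced by any $u_k\in[0,v_k]$. Summing, and using (5) and $\sum_ko_k=2\Pr(N=2)$, we obtain

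$$\sum_ku_k-2\max_ku_k\ \le\ (1+s)\Pr(N=0)+\frac2s\Pr(N=2). \tag{6}$$

For $s=1$ the right side is at most $2(1-\sum_ku_k)$, so $\sum_ku_k\le\frac23(1+\max_ku_k)$. The choices $u_k=v_k$ and $u_k=\min_{j\ge1}v_j$ give (a). The choice $u_k=\Pr(Y=k,\ N=1,\ X_k>0)$ gives (c).

For (b), take $u_k=v_k$ and add $\Pr(N\ne1)$ to both sides of (6). This yields $1-2\delta\le(2+s)\big(\Pr(N=0)+\Pr(N\ge2)/s\big)$. Now set $s=1/\lambda$. ∎

**Proposition 4.** *For every $K\ge3$, there is a polytope in $\mathbb R^K$ whose uniform distribution attains equality in both bounds of Corollary 2(a). For every $\lambda\ge1$, there is a sequence of uniform distributions on polytopes with $\delta\to0$ and*
$$\Pr(N=0)+\lambda\Pr(N\ge2)\to\frac{\lambda}{2\lambda+1}.$$

See Appendix 6.4 for the construction. This answers our second question. Allowing overlaps helps, but with many small classes about a third of the mass, at least, is still unclaimed or claimed more than once.

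Corollary 2(c) also shows that a good discriminator forces every log-concave generator to be bad. Suppose the class priors are at most $\rho$, and a fraction $1-\eta$ of the real features is claimed by the correct class alone. Then every log-concave feature distribution is at total variation distance at least

$$\frac{1-2\rho}{3}-\eta$$

from the real one. To see this, couple the two distributions maximally, give the generated feature the label of the real feature, and apply (c).

## 4 Case Study on Synthetic Feature Spaces

We illustrate the bounds with uniform distributions and classes of equal size. Table 1 lists the exact optimal values.

| | $K=3$ | $K=4$ | $K=10$ | general $K$ | $K\to\infty$ |
|---|---|---|---|---|---|
| Least fake fraction under Assumption 1 | $1/4$ | $1/3$ | $4/9$ | $\frac{K-2}{2K-2}$ | $1/2$ |
| Least $\Pr(N\ne1)$ with overlaps allowed | $1/7$ | $1/5$ | $2/7$ | $\frac{K-2}{3K-2}$ | $1/3$ |

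*Table 1: Optimal values when $v_1=\dots=v_K$.*

**Three classes in a triangle.** Let class $k$ claim the points whose $k$-th barycentric coordinate exceeds a threshold. At threshold $1/2$ the fake region is the medial triangle, and $v_0=1/4$. At threshold $3/7$ the corners overlap, and each class alone claims $(4/7)^2-2(1/7)^2=2/7$ of the area. Both configurations are optimal among all log-concave distributions in all dimensions.

**Four classes in a cube.** Let $\mathcal B$ be a cube and $F_G$ the tetrahedron spanned by alternate vertices. Then $v_0=1/3$, and each of the four remaining corners has fraction $1/6$, so equality holds in (1). The simplex is a poor choice for larger $K$. Its corners at threshold $1/2$ occupy a fraction $K2^{1-K}$, which is about $2\%$ for $K=10$, against the optimal $5/9$.

**Feature matching at the optimum.** For general $K$, an optimal region is

$$\mathcal B=\Big\{f\in\mathbb R^K:\ f_i+f_j\le0\ \text{ for } i\ne j,\quad \textstyle\sum_kf_k\ge-K\Big\},$$

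with the coordinates as logits. Both $F_G$ and $\bigcup_kF_k$ are permutation-invariant cones cut off by the same hyperplane. Hence both have centroid $-\frac K{K+1}(1,\dots,1)$. If the data are uniform on the classes, the uniform complement generator has zero feature matching loss, although it never produces a real feature.

## 5 Conclusions

We characterized the volumes that a complement generator and its classes can occupy, and found the sharp constants that remain when the discriminator is imperfect. The bounds concern log-concave mass in feature space. They do not limit the accuracy of the largest-logit rule, and real features need not be log-concave. The inequalities also hold for $d<K-1$, but we have not determined the optimal constants in that range.

## References

[1] M.-F. Balcan, T. Dick, and Y. Mansour. Label efficient learning by exploiting multi-class output codes. arXiv:1511.03225, 2015.

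[2] I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35, 1988.

[3] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 85, 1957.

[4] C. Blatter. In Dreiecken einbeschriebene Dreiecke. *Elem. Math.*, 63, 2008.

[5] X. Chen, A. De, S. Nadimpalli, R. A. Servedio, and E. Waingarten. Lower bounds for convexity testing. arXiv:2410.17958, 2024.

[6] Z. Dai, Z. Yang, F. Yang, W. W. Cohen, and R. Salakhutdinov. Good semi-supervised learning that requires a bad GAN. In *NIPS*, 2017.

[7] C. L. Frenzen, E. J. Ionascu, and P. Stănică. A proof of two conjectures related to the Erdős–Debrunner inequality. *J. Inequal. Pure Appl. Math.*, 8, 2007.

[8] W. Janous. A short note on the Erdős–Debrunner inequality. *Elem. Math.*, 61, 2006.

[9] W. Liu, X. Wang, J. Owens, and Y. Li. Energy-based out-of-distribution detection. In *NeurIPS*, 2020.

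[10] L. Lovász. Hit-and-run mixes fast. *Math. Programming*, 86, 1999.

[11] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

[12] M. Pafis. Economic cap coverings for log-concave measures. arXiv:2611.29013, 2026.

[13] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

[14] J. F. Rigby. Inequalities concerning the areas obtained when one triangle is inscribed in another. *Math. Magazine*, 45, 1972.

[15] T. Salimans, I. Goodfellow, W. Zaremba, V. Cheung, A. Radford, and X. Chen. Improved techniques for training GANs. In *NIPS*, 2016.

## 6 Appendix

### 6.1 Proof of Lemma 1

*Proof.* (a) If $y'$ is finite, then $y=tx+(1-t)y'$ with $t=\|y-y'\|/\|x-y'\|$. Since $g(y')\ge0$, we get $g(x)/g(y)\le\|x-y'\|/\|y-y'\|$. If $y'$ is at infinity, then $g$ is positive on the whole ray from $x$ through $y$, so $g(x)/g(y)\le1$. In the same way, $h(y)/h(x)$ is at most the other factor of $R_L(x,y)$. Multiplying proves (a).

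(b) We may assume $\mu(S_1)\mu(S_2)>0$. For bounded $L$, apply (3) to $\mu$ conditioned on $L$, with $S_3=L\setminus(S_1\cup S_2)$. This gives $\mu(L)\mu(S_3)\ge(\kappa-1)\mu(S_1)\mu(S_2)$. The claim follows from the identity

$$\mu(L\setminus S_1)\,\mu(L\setminus S_2)=\mu(L)\mu(S_3)+\mu(S_1)\mu(S_2).$$

For unbounded $L$, intersect all the sets with a large open ball. This can only increase $R_L$, and we let the radius tend to infinity. ∎

### 6.2 Proof of Proposition 2

We use the following identity. If $T\subseteq\mathbb R^K$ is a measurable cone and $\varphi$ is linear and positive on $T\setminus\{0\}$, then

$$\int_Te^{-\varphi}=\int_0^\infty e^{-t}\operatorname{vol}(T\cap\{\varphi\le t\})\,dt=K!\,\operatorname{vol}(T\cap\{\varphi\le1\}). \tag{7}$$

*Proof.* The numbers $v_k/(v_0+2v_k)$ are less than $1/2$ and sum to at most $1$. Since $K/2>1$, we can choose

$$a_k\in\Big[\frac{v_k}{v_0+2v_k},\ \frac12\Big)\qquad\text{with}\qquad\sum_ka_k=1.$$

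Let $Q=\{f\in\mathbb R^K:f_i+f_j\le0\text{ for }i\ne j\}$ and $\varphi(f)=-\sum_ka_kf_k$. The cone $Q$ is the disjoint union of $Q_0=(-\infty,0]^K$ and the cones

$$Q_k=\{f:\ f_k>0,\ f_j\le-f_k\text{ for all }j\ne k\}.$$

On $Q_k$ we have $\varphi\ge(1-2a_k)f_k>0$. Thus $\varphi$ is positive on $Q\setminus\{0\}$, and $\mathcal B'=Q\cap\{\varphi\le1\}$ is a polytope. Direct integration gives

$$\int_{Q_0}e^{-\varphi}=\prod_j\frac1{a_j},\qquad\int_{Q_k}e^{-\varphi}=\int_0^\infty e^{a_kt}\prod_{j\ne k}\frac{e^{-a_jt}}{a_j}\,dt=\frac{a_k}{1-2a_k}\prod_j\frac1{a_j}.$$

By (7) and the choice of $a_k$,

$$\frac{\operatorname{vol}(\mathcal B'\cap Q_k)}{\operatorname{vol}(\mathcal B'\cap Q_0)}=\frac{a_k}{1-2a_k}\ \ge\ \frac{v_k}{v_0}.$$

A further constraint $f_k\le t_k$ with $t_k>0$ affects only the piece in $Q_k$. The volume of that piece varies continuously with $t_k$, from zero to its full value. Choose each $t_k$ so that the ratio equals $v_k/v_0$, and call the resulting polytope $\mathcal B$.

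Take $w_k^\top f=f_k$. The sets $F_k=\mathcal B\cap\{f_k>0\}$ are disjoint and relatively open, so Assumption 1 holds, and the volume fractions are as required.

For $d>K$, take the product with a cube. For $d=K-1$, start from the section $Q\cap\{\varphi=1\}$ instead of $\mathcal B'$. Its pieces have the same volume ratios, since they are the bases of pyramids of equal height. The coordinates are affine functions on the section, and the same truncation applies. ∎

### 6.3 Proof of Proposition 3

*Proof.* Replace $X$ by $X-\varepsilon\mathbf 1+\varepsilon^2Z$, where $Z$ is an independent standard Gaussian vector. Almost surely, the set of positive coordinates agrees with that of $X$ for all sufficiently small $\varepsilon>0$. Hence all the probabilities in (5) converge as $\varepsilon\to0$, and so does every term with $v_k>0$. We may therefore assume that the law $\mu$ of $X$ has an everywhere positive log-concave density.

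Let $O_0$, $O_i$ and $O_{ij}$ be the open orthants whose sets of positive coordinates are $\emptyset$, $\{i\}$ and $\{i,j\}$. Their masses $v_0,v_i,v_{ij}$ are positive. In particular $\theta_i<1/2$, and we put

$$\tau_i=s(1-2\theta_i)>0,\qquad b_i=1+\tau_i.$$

*Step 1: separating each pair.* We find numbers $c_{ij}>0$ with $c_{ij}c_{ji}=1$ such that the sets

$$A_{ij}=\{x\in O_i:\ c_{ij}x_i+b_ix_j>0\}$$

satisfy

$$\mu(A_{ij})\le v_{ij}/\tau_i\qquad\text{for all }i\ne j. \tag{8}$$

Fix $i<j$, and set $c_{ij}=c$ and $c_{ji}=1/c$. As $c$ runs from $0$ to $\infty$, the mass $\alpha=\mu(A_{ij})$ increases continuously from $0$ to $v_i$. Meanwhile $\beta=\mu(A_{ji})$ decreases continuously from $v_j$ to $0$. Choose $c$ so that $\tau_i\alpha=\tau_j\beta$, and define

$$g(x)=cx_i+b_ix_j,\qquad h(x)=b_jcx_i+x_j,$$
$$L=\{x:\ g(x)>0,\ h(x)>0,\ x_k<0\text{ for }k\ne i,j\}.$$

On $A_{ij}$ we have $g>0$ and $h-b_jg=(1-b_ib_j)x_j>0$. On $A_{ji}$ we have $h>0$ and $g-b_ih=(1-b_ib_j)cx_i>0$. So both sets lie in $L$, and $L=A_{ij}\cup O_{ij}\cup A_{ji}$ up to a null set.

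The same inequalities and Lemma 1(a) give $R_L\ge b_ib_j$ on $A_{ji}\times A_{ij}$. By Lemma 1(b),

$$(v_{ij}+\alpha)(v_{ij}+\beta)\ \ge\ b_ib_j\,\alpha\beta.$$

If $v_{ij}<\tau_i\alpha=\tau_j\beta$, the two factors on the left would be less than $b_i\alpha$ and $b_j\beta$ respectively, which is impossible. This proves (8) for both $(i,j)$ and $(j,i)$.

*Step 2: disjoint shares of $O_0$.* Define

$$M_i=\{u\in O_0:\ c_{ij}u_i>u_j\text{ for all }j\ne i\},\qquad m_i=\mu(M_i).$$

Because $c_{ij}c_{ji}=1$, the inequalities $c_{ij}u_i>u_j$ and $c_{ji}u_j>u_i$ are incompatible. Hence the $M_i$ are disjoint and $\sum_im_i\le v_0$. It remains to prove $m_i\ge\theta_iv_0$.

*Step 3: each share is large.* Consider the open convex set

$$L_i=\{x:\ x_j<0\text{ and }c_{ij}x_i+b_ix_j<0\text{ for all }j\ne i\}.$$

It contains $O_0$, and up to a null set it is the union of $O_0$ and $T_i=O_i\cap L_i$. By (8), the mass $t_i=\mu(T_i)$ satisfies $t_i\ge v_i-o_i/\tau_i$.

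Let $x\in T_i$ and $u\in O_0\setminus M_i$, and choose $j\ne i$ with $c_{ij}u_i\le u_j$. The functions $g(z)=-z_j$ and $h(z)=-c_{ij}z_i-b_iz_j$ are positive on $L_i$. They satisfy $h(x)\le b_ig(x)$ and $h(u)\ge(b_i+1)g(u)$. Lemma 1(a) gives $R_{L_i}(x,u)\ge1+1/b_i$.

Lemma 1(b) now gives $v_0(t_i+m_i)\ge(1+1/b_i)\,t_i(v_0-m_i)$, that is,

$$\frac{m_i}{v_0}\ \ge\ \frac{t_i}{b_iv_0+(b_i+1)t_i}. \tag{9}$$

There is nothing to prove if $\theta_i=0$. Otherwise, the definition of $\theta_i$ says $o_i/s=(1-2\theta_i)v_i-(1+s)\theta_iv_0$, so

$$t_i\ \ge\ v_i-\frac{o_i}{\tau_i}=\frac{(1+s)\theta_iv_0}{1-2\theta_i}.$$

The right side of (9) is increasing in $t_i$. Substituting this bound and $b_i=1+s-2s\theta_i$, we conclude that

$$\frac{m_i}{v_0}\ \ge\ \frac{(1+s)\theta_i}{b_i(1-2\theta_i)+(b_i+1)(1+s)\theta_i}=\frac{(1+s)\theta_i}{1+s-s(1-s)\theta_i(1-2\theta_i)}\ \ge\ \theta_i.$$

The last inequality uses $s\le1$. ∎

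### 6.4 Proof of Proposition 4

*Proof.* Let $0<\tau\le1$ satisfy $n:=K-2-\tau>0$, and consider the convex cone

$$Q^\tau=\{x\in\mathbb R^K:\ x_i+x_j+\tau x_k\le0\text{ for all distinct }i,j,k\}.$$

Write the coordinates in decreasing order as $x_{(1)}\ge x_{(2)}\ge\cdots$. Since $\tau\le1$, membership in $Q^\tau$ is equivalent to $x_{(1)}+x_{(2)}+\tau x_{(3)}\le0$. In particular $x_{(3)}\le0$, so at most two coordinates are positive. Also,

$$\sum_kx_k\ \le\ x_{(1)}+x_{(2)}+(K-2)x_{(3)}\ \le\ n\,x_{(3)}\ \le\ 0,$$

with equality throughout only at $x=0$. Thus $Q^\tau\cap\{\sum_kx_k\ge-1\}$ is a polytope. Let $X$ be uniform on it.

By (7), the probabilities $v_0,v_k,v_{jk}$ are proportional to the integrals $I_0,I_1,I_2$ of $\exp(\sum_kx_k)$ over the corresponding parts of $Q^\tau$. The negative orthant lies in $Q^\tau$, so $I_0=1$.

If two given coordinates are positive with sum $\sigma$, the others range over $(-\infty,-\sigma/\tau]$. Hence

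$$I_2=\int_0^\infty\sigma e^{-n\sigma/\tau}\,d\sigma=\frac{\tau^2}{n^2}.$$

Suppose instead that one given coordinate equals $t>0$ and the second largest equals $-y<0$. There are $K-1$ choices for the index of the latter, and the remaining coordinates range up to $-\max(y,(t-y)/\tau)$. Splitting the integral at $t=(1+\tau)y$, and putting $\sigma=t-y$ in the second part, gives

$$\begin{aligned}I_1&=(K-1)\int_0^\infty\Big[e^{-(K-1)y}\big(e^{(1+\tau)y}-1\big)+\int_{\tau y}^\infty e^{-n\sigma/\tau}\,d\sigma\Big]dy\\&=\frac{1+\tau}{n}+\frac{(K-1)\tau}{n^2}.\end{aligned}$$

For the first claim, take $\tau=1-2/K$, so that $n=(K-1)\tau$. Then

$$I_1=\frac{3K-2}{(K-1)(K-2)},\qquad I_2=\frac1{(K-1)^2},$$
$$I_0+KI_1+\binom K2I_2=\frac{(3K-2)^2}{2(K-1)(K-2)}.$$

Therefore every $v_k$ with $k\ge1$ equals $\delta=\frac2{3K-2}$, and $\Pr(N=1)=\frac{2K}{3K-2}=\frac23(1+\delta)$.

For the second claim, fix $\tau=1/\lambda$ and let $K\to\infty$. Then $\delta\le1/K\to0$, $KI_1\to1+2\tau$ and $\binom K2I_2\to\tau^2/2$. The total mass tends to $(2+\tau)^2/2$, and hence

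$$\Pr(N=0)+\lambda\Pr(N\ge2)\ \to\ \frac{1+\tau/2}{(2+\tau)^2/2}=\frac{\lambda}{2\lambda+1}.\qquad∎$$
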